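# Zeroth-Order Oracles at a Safe Distance: The Optimal Tracking Error under Collision Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what collision avoidance costs a network of $n$ agents that tracks a minimiser in $\mathbb R^d$ from function values alone. The field is $L$-smooth, satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, and changes by at most $\eta$ per step. The agents must stay a distance $r$ apart. Put $\kappa=L/\mu$ and $q=Lr^2/\eta$. For $\kappa\gtrsim1$ and $d\gtrsim\log(n\kappa)$, the optimal mean squared tracking distance is $\Theta\big(\frac{\kappa\eta}{\mu}\min\{d,\,1+d/n+q\}\big)$. For deterministic strategies with $q\le1$ and $n\ge d^2$, it is $\Theta\big(\frac{\kappa\eta}{\mu}(1+qd/\log n)\big)$. Thus at $q=1$, a randomly rotating rigid formation of $2d$ agents attains an accuracy for which deterministic strategies need exponentially many agents.

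## I. INTRODUCTION

A team of agents can follow the minimiser of a changing field without measuring derivatives, because simultaneous readings at nearby positions give a gradient estimate. The estimate improves as the agents close in, but physical agents must keep apart. Michael et al. [1] built a controller around this conflict. They confined the gradient to a parallelogram, used formation control to keep it small, and obtained a tracking radius that grows with the size of the formation. Their later work [2] treats any dimension. These upper bounds leave open whether the loss is unavoidable, which formation is best, and how much additional agents help.

The literature on zeroth-order methods does not answer these questions, since it allows sample points to be arbitrarily close. Gradient estimators are compared in [3], concentration on the sphere is exploited in [4], and random orthogonal directions are analysed in [5]. Lower bounds are known for stochastic convex problems [6] and for first-order minimisation of a static Polyak–Łojasiewicz function [7]. Hidden valleys give lower bounds for finding stationary points, from [8] to the recent [9]. In [10], [11] a direction is hidden behind an oracle error that need not belong to a smooth field. We know of no lower bound for tracking that accounts for a safety distance.

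In this paper we prove such bounds, and match them with rigid formations. The estimators are adaptations of known ones, and the main contribution is the lower bounds. They hold for every control law, with unlimited speed, memory and communication. The hard field contains a deep valley that can only be discovered through a small entrance. The drift turns this entrance faster than the agents can locate it, and the safety distance limits what they can measure there.

Section II states the problem. Section III treats gradient estimation, and Section IV gives the two main theorems. Section V concludes. The lower bounds on tracking are proved in the Appendix.

## II. PROBLEM FORMULATION

As in [1], agent $i\in\{1,\dots,n\}$ has dynamics $x^i_{k+1}=x^i_k+u^i_k$ in $\mathbb R^d$, $d\ge2$, and measures $f_k(x_k^i)$ at time $k$. The constants $r,L,\eta$ are positive, and $0<\mu\le L$.

**Assumption 1** (Safety distance). $\|x_k^i-x_k^j\|\ge r$ for all $k$ and $i\ne j$.

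**Assumption 2** (Lipschitz gradient). Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 3** (Polyak condition). Each $f_k$ attains its minimum $f_k^*$ on a set $\mathcal X_k^*$, and $\|\nabla f_k\|^2\ge2\mu(f_k-f_k^*)$.

**Assumption 4** (Bounded drift). $|f_{k+1}(x)-f_k(x)|\le\eta$ for all $x$ and $k$.

A *field* is a sequence $(f_k)$ satisfying Assumptions 2–4. A *strategy* is a measurable rule that maps each history of measurements to a next configuration satisfying Assumption 1. A randomised strategy may also use a seed, of which the field is independent. All measurements are shared, so our lower bounds apply to every communication graph. Our upper bounds need only one agent to collect the readings and broadcast the next move.

**Problem 1.** Determine
$$\mathcal M=\inf_{\text{strategies}}\ \sup_{\text{fields}}\ \limsup_{k\to\infty}\ \mathbb E\,\operatorname{dist}(x_k^1,\mathcal X_k^*)^2$$
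over randomised strategies ($\mathcal M_{\rm rand}$) and over deterministic ones ($\mathcal M_{\rm det}$).

We write
$$\kappa=L/\mu,\qquad q=Lr^2/\eta,\qquad M_0=\kappa\eta/\mu .$$
Descent with exact gradients guarantees a squared distance of order $M_0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants stay fixed.

Assumption 3 implies $f_k(x)-f_k^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X_k^*)^2$ [12]. We also use three standard facts [13] about a uniform unit vector $A\in\mathbb R^D$.

- **(S1)** $\mathbb P(|\langle A,z\rangle|>\omega\|z\|)\le2e^{-D\omega^2/2}$ for fixed $z$.
- **(S2)** The projection of $A$ on a fixed subspace of dimension at most $D/64$ is longer than $1/4$ with probability at most $2e^{-cD}$.
- **(S3)** If $\phi\in C^1$ and $\mathbb E\phi(A)=0$, then $\mathbb E\phi(A)^2\le\mathbb E\|\nabla\phi(A)\|^2/(D-1)$.

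## III. GRADIENT ESTIMATION AT A SAFE DISTANCE

We first show how a smooth function can erase a signal at separated sample points. The lemma is a time-dependent form of the convex envelope construction of [14].

**Lemma 1.** Let $\alpha>0$, $\zeta\ge0$, and let $\varphi$ be a function on a nonempty set $\mathcal P\subset\mathbb R^d\times\mathbb N$ with
$$|\varphi(x,k)-\varphi(x',k')|\le\alpha\|x-x'\|^2+\zeta|k-k'|. \tag{1}$$
Then there are functions $w_k$ with $4\alpha$-Lipschitz gradients such that $|w_{k+1}-w_k|\le\zeta$ everywhere, and $w_k(x)=\varphi(x,k)$, $\nabla w_k(x)=0$ for $(x,k)\in\mathcal P$.

*Proof.* With $(z,l)$ ranging over $\mathcal P$, set
$$\overline w_k(x)=\inf\big[\varphi(z,l)+\zeta|k-l|+2\alpha\|x-z\|^2\big],$$
$$\underline w_k(x)=\sup\big[\varphi(z,l)-\zeta|k-l|-2\alpha\|x-z\|^2\big].$$
By (1), $\underline w_k\le\overline w_k$. Let $\Gamma_k$ be the convex envelope of $\overline w_k+2\alpha\|\cdot\|^2$, and put $w_k=\Gamma_k-2\alpha\|\cdot\|^2$. Since $\underline w_k+2\alpha\|\cdot\|^2$ is convex, we have $\underline w_k\le w_k\le\overline w_k$. This gives the prescribed values and gradients on $\mathcal P$.

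The function $\overline w_k-2\alpha\|\cdot\|^2$ is concave. Translating all points of a convex combination by $\pm y$ therefore gives
$$\Gamma_k(x+y)+\Gamma_k(x-y)\le2\Gamma_k(x)+8\alpha\|y\|^2 .$$
Hence both $2\alpha\|\cdot\|^2\pm w_k$ are convex, and $\nabla w_k$ is $4\alpha$-Lipschitz. Finally, $|\overline w_{k+1}-\overline w_k|\le\zeta$, and convex envelopes preserve this bound. ∎

**Proposition 1.** Fix $n\ge2$ points at mutual distance at least $r$. Every estimate of the gradient at one of them, computed from the $n$ function values, has error at least $cLr\sqrt{d/\log n}$ for some function with $L$-Lipschitz gradient.

*Proof.* Let $\omega=C\sqrt{\log n/d}$. By (S1), some unit vector $a$ has $|\langle a,x^i-x^j\rangle|\le\omega\|x^i-x^j\|$ for all pairs. The function $\varphi(x)=\frac{Lr}{4\omega}\langle a,x\rangle$ satisfies (1) on the points, at a single time, with $\alpha=L/4$. Let $w$ be given by Lemma 1. The functions $\pm(\varphi-w)$ vanish at every point, and their gradients there are $\pm\frac{Lr}{4\omega}a$. ∎

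We now give four estimation schemes. Each runs in a *cycle* of $t$ steps, starting at a time $k$, around a centre $z$. Agent 1 stays within distance $h$ of $z$, and unused agents ride along at safe offsets. With $g=\nabla f_k(z)$, the cycle returns $\hat g=Pg+e$, where $P$ is an orthogonal projection and $e$ lies in its range. Conditionally on the past, we require
$$\mathbb EP=\theta I,\qquad \mathbb E\|e\|^2\le\theta\delta^2. \tag{2}$$

**Scheme A** (rotating cross-polytope, $n\ge2$). Let $p=\min\{d,\lfloor n/2\rfloor\}$, and let $\xi_1,\dots,\xi_p$ be columns of a fresh uniform rotation. Place agents at $z\pm r\xi_j$ and return
$$\hat g=\sum_{j=1}^p\frac{f_k(z+r\xi_j)-f_k(z-r\xi_j)}{2r}\,\xi_j .$$

**Scheme B** (one agent, random direction). Draw a uniform unit vector $\xi$. Agent 1 measures at $z+h\xi$ and then at $z-h\xi$. Return the difference quotient times $\xi$.

**Scheme C** (fixed block formation, $n\ge d+1$). Let $\beta=\max\{1,\lfloor\log_3\frac{n-1}d\rfloor\}$. Split the coordinates into $b=\lceil d/\beta\rceil$ blocks of size at most $\beta$. In each block take a maximal set of unit vectors at mutual distance at least $1$; if $\beta=1$, take only the coordinate vector. Place agent 1 at $z$, and an agent at $z+r\xi$ for each chosen $\xi$. Return the point of least norm in the polytope of [1], [2],
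$$\Big\{\hat g:\ \Big|\langle\hat g,\xi\rangle-\frac{f_k(z+r\xi)-f_k(z)}r\Big|\le\frac{Lr}2\ \text{ for all chosen }\xi\Big\}.$$

**Scheme D** (one agent, coordinate directions). For $j=0,\dots,d-1$ in turn, agent 1 measures at $z$ and then at $z$ shifted by $h$ in coordinate $j$. Return the vector of difference quotients.

**Proposition 2.** The schemes satisfy Assumption 1 and (2) with the following parameters.

| Scheme | $t$ | $\theta$ | $\delta^2$ | $h$ |
|---|---|---|---|---|
| A | $1$ | $p/d$ | $2L^2r^2$ | $r$ |
| B | $2$ | $1/d$ | $dL\eta$ | $\sqrt{\eta/L}$ |
| C | $1$ | $1$ | $4bL^2r^2$ | $0$ |
| D | $2d$ | $1$ | $CL\eta\,d\log^2d$ | $\sqrt{\eta/L}$ |

*Proof.* **A.** Let $P$ project on the span of the $\xi_j$. The error
$$\phi(\xi)=\frac{f_k(z+r\xi)-f_k(z-r\xi)}{2r}-\langle g,\xi\rangle$$
is odd, and its gradient has norm at most $Lr$ on the sphere. By (S3), $\mathbb E\|e\|^2\le pL^2r^2/(d-1)\le\theta\delta^2$.

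**B.** Here $P=\xi\xi^T$ and $\|e\|\le Lh/2+\eta/(2h)=\sqrt{L\eta}$.

**C.** Comparing volumes shows that a block has at most $3^\beta$ chosen vectors, so $n$ agents suffice. By maximality, each unit vector of a block has inner product at least $1/2$ in absolute value with a chosen vector. The polytope contains $g$, so $|\langle e,\xi\rangle|\le Lr$ for every chosen $\xi$. Each block of $e$ thus has norm at most $2Lr$.

**D.** Put $g_j=\nabla f_{k+2j}(z)$. The $j$-th quotient is within $\frac32\sqrt{L\eta}$ of coordinate $j$ of $g_j$. The function $f_{k+2j}-f_{k+2l}$ has a $2L$-Lipschitz gradient and oscillation at most $4\eta|j-l|$. Hence $\|g_j-g_l\|^2\le16L\eta|j-l|$.

We use the Rademacher–Menshov decomposition. Let $[j]_i$ be $j$ rounded down to a multiple of $2^i$, so that
$$g_j-g_0=\sum_{0\le i<\lceil\log_2d\rceil}\big(g_{[j]_i}-g_{[j]_{i+1}}\big).$$
For fixed $i$, the summand takes at most $d/2^i$ nonzero values, each of squared norm at most $16L\eta2^i$. Its $j$-th coordinates, over all $j$, therefore form a vector of norm at most $4\sqrt{L\eta d}$. Summing over $i$ completes the proof. ∎

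For $d^2\le n\le e^d$, Propositions 1 and 2 show that the best fixed formation has gradient error $\Theta(Lr\sqrt{d/\log n})$. Random rotation reduces the root mean square error to $O(Lr)$ with $2d$ agents.

## IV. OPTIMAL TRACKING IN FORMATION

After each cycle, move the centre to $z-\hat g/L$. Once the formation is assembled, all its motions are rigid, so the safety distance can also be kept between sampling instants.

**Proposition 3.** Under (2),
$$\limsup_{k\to\infty}\mathbb E\operatorname{dist}(x^1_k,\mathcal X_k^*)^2\le CM_0\Big(\frac t\theta+\frac{\delta^2}{L\eta}\Big)+2h^2 .$$

*Proof.* Assumption 2 gives
$$f_k(z-\hat g/L)\le f_k(z)-\frac{\|Pg\|^2}{2L}+\frac{\|e\|^2}{2L}.$$
Let $\Delta$ and $\Delta'$ be the expected optimality gaps of the centre at the start of two consecutive cycles. Drift raises a gap by at most $2\eta$ per step, so
$$\Delta'\le(1-\theta/\kappa)\Delta+\frac{\theta\delta^2}{2L}+2t\eta .$$
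Thus $\limsup\Delta\le\kappa\big(\frac{\delta^2}{2L}+\frac{2t\eta}\theta\big)$. Within a cycle the gap grows by at most $2t\eta$. Quadratic growth and the triangle inequality finish the proof. ∎

The next two theorems show that no other use of the agents does substantially better.

**Theorem 1.** There are absolute constants $c,C>0$ such that, if
$$\kappa\ge C\quad\text{and}\quad d\ge C\log(n\kappa), \tag{3}$$
then for all $r,\eta>0$,
$$c\min\Big\{d,\ 1+\frac dn+q\Big\}\le\frac{\mathcal M_{\rm rand}}{M_0}\le C\min\Big\{d,\ 1+\frac dn+q\Big\}.$$
The upper bound does not require (3).

*Proof.* For the upper bound, apply Proposition 3 to the better of Schemes A and B. The lower bound is proved in Appendix C. ∎

**Theorem 2.** Under (3), for $n\ge d+1$ and all $r,\eta>0$,
$$c\Big(1+\frac{d\min\{q,1\}}{\log n}\Big)\le\frac{\mathcal M_{\rm det}}{M_0}\le C\min\Big\{1+\frac{qd}{\log(2n/d)},\ d\log^2d\Big\}.$$
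In particular, $\mathcal M_{\rm det}=\Theta\big(M_0(1+qd/\log n)\big)$ when $q\le1$ and $n\ge d^2$.

*Proof.* For the upper bound, apply Proposition 3 to Schemes C and D. Under (3), $b\le Cd/\log(2n/d)$. The lower bound is proved in Appendix D. ∎

Both lower bounds hold even for the agent nearest to the minimiser.

**Remark 1.** Theorem 1 has three regimes.

- For $q\le1+d/n$, collision avoidance costs only a constant factor.
- For $1+d/n\le q\le d$, the optimal tracking distance is of order $\kappa r$, whatever the drift and the number of agents.
- For $q\ge d$, the whole network is no better than one agent, up to a constant factor.

**Remark 2.** Take $q=1$ and $\log\kappa\le cd$. Scheme A attains $O(M_0)$ with $2d$ agents. By Theorem 2, a deterministic strategy needs $e^{\Omega(d)}$ agents to do so. This holds even if its formation changes shape in response to the measurements.

**Remark 3.** Condition (3) excludes the plane and three-dimensional space, where we claim only the upper bounds. There, Scheme D guarantees $O(M_0)$ for agent 1 for every $r$. For that agent, the formation term in the bounds of [1], [2] can therefore be removed. For $q>1$, or for $n<d^2$, the bounds of Theorem 2 need not match. When $n$ is polynomial in $d$, they differ by a factor $O(\log^3d)$.

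## V. CONCLUSION

We have determined, up to absolute constants, the optimal tracking error of a collision-free zeroth-order network once the dimension exceeds a multiple of $\log(n\kappa)$. The safety distance enters through the single ratio $Lr^2/\eta$. A randomly rotating cross-polytope, or a single probing agent when this ratio is large, is optimal. Deterministic strategies can lose a further factor $d/\log n$. Matching bounds with a safety distance in low dimension, and the remaining logarithms in Theorem 2, are left open.

## APPENDIX

### A. A valley with a movable entrance

Fix an integer $S\ge200$ and write $s=\|x\|$. The background is the radial function
$$B(s)=\frac{s^2}{1+s}+\frac{s^2}S .$$
It satisfies
$$\frac{s^2}S\le B\le2s^2,\qquad \frac Bs\le B'\le\frac{2B}s,\qquad 0\le B''\le3,\qquad \frac Bs\ge\frac{\min\{s,1\}}2. \tag{4}$$
Define
$$V(y)=2y(1-y)_+^2,\qquad\psi(\tau)=(2\tau-1)_+^2,\qquad\chi(t)=(1-t^2)_+^2 .$$
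Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $[0,1]$ and to $\pi/2$ on $[2,\infty)$. For $\lambda\in(0,1]$ and orthogonal unit vectors $a,v$, put
$$\sigma(s)=a\cos\vartheta(s/\lambda)+v\sin\vartheta(s/\lambda),\qquad\tau=\frac{\langle\sigma(s),x\rangle}s,\qquad\Lambda=\lambda^2S,\qquad y=\frac{B(s)}\Lambda,$$
$$H=\Lambda V(y)\psi(\tau),\qquad T=\varepsilon\lambda\langle a,x\rangle\chi(s/\lambda),\qquad F=B-H-T .$$
Set $H(0)=0$, and set $H=T=0$ when $\lambda=0$. The valley $H$ leaves the origin along $a$ and then turns towards $v$. The tilt $T$ removes the critical point at the origin. By the definition of $\psi$,
$$H(x)=0\quad\text{whenever}\quad\langle a,x\rangle^2+\langle v,x\rangle^2\le\|x\|^2/4. \tag{5}$$

**Lemma 2.** There are absolute constants $\varepsilon,c_0,c_1\in(0,1]$ and $C_1$ with the following properties. Let $w$ be any function that vanishes for $s\ge2\lambda$ and has a $c_0$-Lipschitz gradient.

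(i) $\nabla(F+w)$ is $C_1$-Lipschitz.

(ii) Replacing $(\lambda,a)$ by $(\lambda',a')$, with $a'$ a unit vector orthogonal to $v$, changes each of $F$ and $T$ by at most $C_1(S|\lambda-\lambda'|+\|a-a'\|)$ at every point.

(iii) $F+w$ satisfies the Polyak condition with constant $c_1/S$.

(iv) For $\lambda=1$, the only minimiser of $F+w$ is $s_*v$, where $s_*\ge S/10$.

*Proof.* For $\lambda=0$, claims (i) and (iii) follow from (4). Let $\lambda>0$ and $\hat x=x/s$.

(i) We have $s\|\sigma'\|+s^2\|\sigma''\|\le C$. Hence $\|\nabla\tau\|\le C/s$ and $\|\nabla^2\tau\|\le C/s^2$ in operator norm. The radial factor $R=\Lambda V(B/\Lambda)$ vanishes for $B\ge\Lambda$. By (4), it satisfies
$$R\le4s^2,\qquad|R'|\le Cs,\qquad|R''|\le C(B''+B'^2/B)\le C$$
almost everywhere. The product rule bounds $\nabla^2H$ almost everywhere by an absolute constant. Moreover, $\nabla H$ is locally Lipschitz off the origin and is $O(s)$ there. So $\nabla H$ is $C$-Lipschitz. The same holds for $\nabla B$ by (4), and for $\nabla T$ by scaling.

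(ii) We have $|\partial_\lambda R|=2\lambda S|V-yV'|\le CS$. The vector $\sigma$ depends on $\lambda$ and $a$ only for $s\le2\lambda$. There $R\le16\lambda^2$ and $\|\partial_\lambda\sigma\|\le C/\lambda$, and replacing $a$ by $a'$ moves $\sigma$ by at most $\|a-a'\|$. Also $|\partial_\lambda T|\le C$, and $T$ is linear in $a$ and supported in the unit ball. Finally, $H$ and $T$ tend uniformly to $0$ as $\lambda\to0$. These facts give (ii).

(iii) Put $G=B-H$. Then
$$\nabla G=B'(1-V'\psi)\hat x-\Lambda V\psi'\nabla\tau,\qquad\nabla\tau=\frac{\sigma-\tau\hat x}s+\langle\sigma',\hat x\rangle\hat x .$$
The vector $\sigma-\tau\hat x$ is orthogonal to $\hat x$ and has norm $\sqrt{1-\tau^2}$. Since $\sigma'\perp\sigma$, we have $|\langle\sigma',\hat x\rangle|\le C\sqrt{1-\tau^2}/s$. The radial part of $\nabla\tau$ is thus at most $C$ times its tangential part, and
$$\|\nabla G\|\ge c\,\frac Bs\,N,\qquad N(y,\tau)=|1-V'(y)\psi(\tau)|+2(1-y)_+^2\,\psi'(\tau)\sqrt{1-\tau^2}. \tag{6}$$

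The equation $V'(y)=1$ has the single solution $y_0=(4-\sqrt{10})/6\in(0.13,0.14)$. Put $\gamma=V(y_0)-y_0>0.06$ and $D=y-V\psi+\gamma$, so that $G=\Lambda(D-\gamma)$. Both $N$ and $D$ are continuous and nonnegative on $[0,\infty)\times[-1,1]$, and both vanish only at $(y_0,1)$. Since $V''(y_0)\ne0$, near that point
$$N\ge c\big(|y-y_0|+\sqrt{1-\tau}\big),\qquad D\le C\big((y-y_0)^2+1-\tau\big).$$
For $y\ge1$ we have $N=1$ and $D\le2y$. Compactness now gives
$$N\ge c\ \text{ for }y\le\tfrac1{20},\qquad yN^2\ge cD\ \text{ for }y\ge\tfrac1{20}. \tag{7}$$

On the ball $s\le2\lambda$ we have $y\le8/S<1/20$, $\|\nabla w\|\le2c_0\lambda$ and $|w|\le2c_0\lambda^2$. For $c_0\le1/2$, it follows that $F+w\ge-10\lambda^2>-\gamma\Lambda$ on this ball. Outside it, $F+w=G$. So the minimum is $-\gamma\Lambda$, attained only where $y=y_0$ and $\tau=1$.

If $y\ge1/20$, then (4), (6) and (7) give the required inequality:
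$$\|\nabla(F+w)\|^2\ge c\,\frac BS\,N^2=c\lambda^2yN^2\ge\frac cS\,\Lambda D .$$

If $y<1/20$, the optimality gap is at most $C\lambda^2S$. It then suffices to prove $\|\nabla F\|\ge c\lambda$ and afterwards choose $c_0$ small. There are two cases.

- Let $s\ge\lambda/4$. Then $\|\nabla G\|\ge c\lambda$ by (4), (6) and (7), while $\|\nabla T\|\le C\varepsilon\lambda$. We fix $\varepsilon$ so that the second bound is at most half the first.
- Let $t=s/\lambda\in(0,1/4)$. Then $\sigma=a$, $\chi(t)\ge3/4$, $(t\chi)'\ge3/5$ and $V'(y)\ge3/2$. Both $H$ and $T$ are nondecreasing in $\tau$, so the tangential part of $\nabla F$ has norm at least $\frac34\varepsilon\lambda\sqrt{1-\tau^2}$. This settles $|\tau|\le0.95$. The radial part is
$$B'(1-V'\psi)-\varepsilon\lambda\tau\,(t\chi)' .$$
Both terms are positive for $\tau<-0.95$, and both are negative for $\tau>0.95$. In either case the second has size at least $\varepsilon\lambda/2$.

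The point $x=0$ follows by continuity.

(iv) The minimiser lies outside the ball $s\le2$, so it equals $s_*v$ with $B(s_*)=y_0S$. Since $B(S/10)\le0.11S<y_0S$, we have $s_*\ge S/10$. ∎

### B. Moving the entrance

Fix an integer $m\ge1$ and put $K=Sm$. Choose mutually orthogonal subspaces $E_0,E_1,E_2$ of dimension $\lfloor d/3\rfloor$. Divide time into *epochs* of $2K$ steps. Each epoch has its own unit vectors $v\in E_2$ and $A_j\in E_{j\bmod2}$, for $0\le j\le2S$. At time $k=jm+i$ within the epoch, where $0\le i<m$, use
$$\lambda_k=\frac{\min\{k,2K-k\}}K,\qquad a_k=A_j\cos\frac{\pi i}{2m}+A_{j+1}\sin\frac{\pi i}{2m}.$$
Call the resulting functions $F_k$ and $T_k$. We call $A_j$ *active* when $|k-jm|<m$; only active vectors enter $a_k$. By Lemma 2(ii), $F_k$ and $T_k$ change by at most $3C_1/m$ per step. This includes the passage between epochs, where $\lambda=0$.

Call a position $x$ *blind* at time $k$ if its inner products with $v$ and the active $A_j$ are all at most $\|x\|/4$ in absolute value. By (5), at a blind position
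$$F_k(x)=B(\|x\|)-T_k(x). \tag{8}$$

Put $C_2=6C_1+7$ and $S=\lfloor c_1\kappa/C_2\rfloor$. By (3), $S\ge200$. Let $w_k$ be corrections as in Lemma 2 that change by at most $(3C_1+7)/m$ per step. Let $\ell>0$ satisfy $L\ell^2\le m\eta$. Then
$$f_k(x)=\frac{L\ell^2}{C_2}(F_k+w_k)(x/\ell) \tag{9}$$
satisfies Assumptions 2–4.

At the middle of an epoch, $\lambda_k=1$. By Lemma 2(iv), an agent that is blind at that time is at distance at least $\ell S/11$ from the minimiser. Its squared distance is therefore at least
$$c\kappa^2\ell^2=cM_0\,\frac{L\ell^2}\eta. \tag{10}$$
From now on we measure lengths in units of $\ell$ and values in units of $L\ell^2/C_2$. The safety distance becomes $r/\ell$.

### C. Lower bound in Theorem 1

Take $w_k=0$. Let $n'$ bound the number of agents in the open unit ball, and put $m=1+\lfloor d/(1000n')\rfloor$. We use two choices of parameters:

1. $n'=n$ and $L\ell^2=m\eta$;
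2. $n'=1$ and $\ell=\min\{r/2,\sqrt{m\eta/L}\}$.

The second choice is valid because $r/\ell\ge2$.

Fix a strategy and the parameters of all earlier epochs. Draw $v$ and the $A_j$ of the current epoch independently and uniformly. Consider a *reference run*, in which every measurement in this epoch is answered by the right side of (8). We claim that, with probability at least $1/2$, every agent is blind at all times $0,\dots,K$.

The reference run does not depend on $v$, so (S1) controls the inner products with $v$.

Now fix an agent, a time $k$ and an active $A_j$, and condition on the seed and all the other vectors. Since $T$ vanishes outside the open unit ball, the agent's position depends on $A_j$ only through at most $(2m-2)n'$ earlier inner products $\langle A_j,x\rangle$. List those positions $x$, followed by the agent's current position. Project them on $E_{j\bmod2}$ and orthonormalise them in order, padding to obtain exactly
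$$\nu=(2m-2)n'+1\le\lfloor d/3\rfloor/64$$
directions. Given the coefficients of $A_j$ along the earlier directions, its remaining part is uniform on a sphere in their orthogonal complement. The $\nu$ coefficients therefore have the same law as $\nu$ fixed coordinates of $A_j$. By (S2), the current position $x$ has $|\langle A_j,x\rangle|>\|x\|/4$ with probability at most $2e^{-cd}$.

A union bound gives a total failure probability of at most $6n(K+1)e^{-cd}$. Since $K\le\kappa d$, this is at most $1/2$ under (3), which proves the claim.

When all the positions are blind, (8) shows by induction that the true run equals the reference run up to time $K$. By averaging, some fixed choice of this epoch's vectors makes all agents blind at time $K$ with probability at least $1/2$ over the seed. Making such a choice for each epoch in turn defines a single field, independent of the seed. On it, (10) holds with probability at least $1/2$ at the middle of every epoch.

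The first choice of parameters gives $L\ell^2/\eta\ge c(1+d/n)$. The second gives $L\ell^2/\eta\ge c\min\{q,d\}$. The larger of these is at least $c\min\{d,1+d/n+q\}$. ∎

### D. Lower bound in Theorem 2

Theorem 1 already gives $\mathcal M_{\rm det}\ge cM_0$. For the other term, put
$$\alpha=\frac{c_0}4,\qquad\omega=C_3\sqrt{\frac{\log n}d},\qquad\ell=\frac\alpha{5\omega}\min\{r,\sqrt{\eta/L}\},\qquad m=\Big\lceil\frac{L\ell^2}\eta\Big\rceil,$$
where $C_3$ is a large absolute constant. By (3), we may assume $\omega\le\alpha/8$. Then
$$m\le d,\qquad m\omega^2\le\alpha^2,\qquad r/\ell\ge5\omega/\alpha. \tag{11}$$

Run the deterministic strategy forever on the static field $B$, and call the resulting pairs $(x_k^i,k)$ the *samples*. We construct a field of the form (9) that equals $B$ at every sample. The strategy then produces the same trajectory on that field.

*Choice of directions.* For each $A_j$, consider the sample positions within $2m$ steps of its central time $jm$, together with their pairwise differences. These are at most $25n^4$ vectors $z$. By (S1), we can choose $A_j$ so that $|\langle A_j,z\rangle|\le\omega\|z\|$ for all of them. By (S1) and (3), we can also choose $v$ so that $|\langle v,x\rangle|\le\|x\|/4$ at all $2Kn$ sample positions of its epoch. Every sample is now blind.

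*Erasing the tilt.* Let $\mathcal P$ consist of the samples and of all *exterior* pairs $(x,k)$ with $\|x\|\ge2\lambda_k$. Put $\varphi(x,k)=T_k(x)$, which is zero on exterior pairs. We verify (1) with $\zeta=(3C_1+7)/m$.

First let $(x,k)$ and $(x',k')$ be samples. If $|k-k'|\ge m$, then (1) follows from $|\varphi|\le1$. Otherwise $|\langle a_k,z\rangle|\le\sqrt2\,\omega\|z\|$ for $z=x$, $x'$ and $x-x'$. Since $\chi$ is $2$-Lipschitz,
$$|T_k(x)-T_k(x')|\le5\omega\|x-x'\| .$$
If $k=k'$, the safety distance and (11) bound the right side by $\alpha\|x-x'\|^2$. If $k\ne k'$, then (11) gives
$$5\omega\|x-x'\|\le\alpha\|x-x'\|^2+\frac{25\omega^2}{4\alpha}\le\alpha\|x-x'\|^2+\frac7m .$$
Adding $|T_k(x')-T_{k'}(x')|\le3C_1|k-k'|/m$ proves (1).

Next let $(x,k)$ be a sample and $(x',k')$ an exterior pair. We may assume $\|x\|<\lambda_k$, since otherwise both values vanish. Then $|\varphi(x,k)|\le2\omega\lambda_k^2$.

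- If $\lambda_{k'}\ge\frac34\lambda_k$, then $\|x-x'\|\ge\lambda_k/2$, so $|\varphi(x,k)|\le8\omega\|x-x'\|^2\le\alpha\|x-x'\|^2$.
- Otherwise $|k-k'|\ge m\lambda_k/4$, so $|\varphi(x,k)|\le\lambda_k\le4|k-k'|/m$.

For two exterior pairs, (1) is immediate.

Lemma 1 now provides corrections $w_k$ with $c_0$-Lipschitz gradients. They vanish for $\|x\|\ge2\lambda_k$, change by at most $\zeta$ per step, and equal $T_k$ at the samples. Hence (9) is a field, and by (8) it agrees with $B$ at every sample. The strategy follows its original trajectory, so all agents are blind at the middle of every epoch. Finally, (10) gives
$$\frac{\mathcal M_{\rm det}}{M_0}\ge c\,\frac{L\ell^2}\eta\ge c\,\frac{d\min\{q,1\}}{\log n}.\qquad∎$$
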